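# When is some road worth widening? A sharp threshold for atomic routing games with information constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the equilibrium total travel time of an atomic routing game can always be lowered by adding capacity to some road. We consider $N\ge2$ agents with splittable flows and information constraints, and convex travel times with $z\ell''(z)\le(d-1)\ell'(z)$. If $d\le(3N+1)/(N-1)$, then on every network a uniform widening retains at least the fraction $1/(N+1)$ of its direct benefit. Hence some road is worth widening whenever a congestible road is used and the total travel time is differentiable. The threshold is sharp for every $N$ in this class of travel times. Above it, there are games, strongly monotone on the feasible set, in which a small widening of any congestible road causes harm that is an arbitrarily large multiple of the direct benefit. With many agents, a small widening of any road can be harmful even when every road has a standard quartic travel time.

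## I. Introduction

Road traffic is increasingly controlled by large agents, such as fleets and navigation platforms, each of which may know only part of the network. For such atomic routing games, Parise and Ozdaglar [1] differentiate the equilibrium total travel time with respect to one parameter per road. They propose to improve the road with the largest derivative. Some derivatives may have the wrong sign, which is Braess' paradox [2], and we call the corresponding roads *Braess roads*. The rule of [1] raises a prior question. *Does widening the best road help at all, or can every road be a Braess road at once?*

For nonatomic traffic the second case is impossible. Scaling up all capacities is equivalent to scaling down all demands, and equilibrium travel times are a monotone map of the demand vector [3], [4]. A uniform widening therefore never hurts. We show that for atomic agents the answer depends on the curvature of the travel times. We measure it by a degree $d$ such that $0\le z\ell''\le(d-1)\ell'$. The critical value for $N$ agents is
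$$d_N:=\frac{3N+1}{N-1}=3+\frac4{N-1}.$$

Our first main contribution is a *guarantee for $d\le d_N$* (Theorem 1). For every network, all demands and all information sets, the reaction of the agents cancels at most the fraction $N/(N+1)$ of the direct benefit of a uniform widening. This covers cubic polynomials with nonnegative coefficients for any number of agents, and quartic ones for up to five agents. It applies to widenings of any size and needs no constraint qualification.

Our second main contribution is the *converse for every $N\ge2$ and $d>d_N$* (Theorem 2). We construct games with a common origin and destination in which every congestible road is a Braess road, with an arbitrarily large ratio of harm to direct benefit. These games are strongly monotone on the feasible set, so the effect does not come from multiple equilibria. They use non-polynomial travel times and some roads of constant travel time.

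Our third contribution removes these last two features, at the price of many agents and many origin–destination pairs (Theorem 3). For each $d\in(3,4]$ we construct a game, again strongly monotone on the feasible set, in which *every road* has travel time $b_e+a_ez^d$ with $a_e,b_e>0$, and *every road* is a Braess road. The case $d=4$ is the standard Bureau of Public Roads (BPR) model.

The closest earlier work is by Korilis, Lazar and Orda [5], [6] and by Altman, El Azouzi and Pourtallier [7], who study capacity upgrades that avoid the paradox for atomic users. The idea of upgrading all links uniformly comes from there. To our knowledge, those guarantees either concern the users' marginal costs or need extra structure, such as parallel links, identical users, or users who all use the same links.

Altman, Başar, Jiménez and Shimkin [8] proved uniqueness of the equilibrium for monomial costs of low degree by studying the Jacobian one road at a time. Our auxiliary Lemma 1 is a computation of that kind. Road-by-road inequalities are also the standard tool for bounding the price of anarchy [9]. Other related work concerns the effect of information [10] and of demand [11] on nonatomic equilibria, and the dependence of atomic equilibria on demand under affine costs [12]. We know of no earlier example in which every road is a Braess road.

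Section II introduces the model and a sensitivity formula. Section III proves the guarantee. Section IV gives the two constructions.

*Notation.* $\mathbf 1$ is the all-ones vector and $\|\cdot\|$ is the Euclidean norm. For a vector $x=[x^i_e]$ indexed by agents and roads, $x^i$ is the block of agent $i$ and $x_e\in\mathbb R^N$ is the block of road $e$.

## II. Atomic routing games

### A. The model

We follow [1, Section V]. There is a finite directed network with road set $\mathcal E$, and parallel roads are allowed. Each of $N\ge2$ agents has an origin, a destination, a demand $\eta^i>0$ and a set $\mathcal E^i\subseteq\mathcal E$ of known roads. Its strategy set $\mathcal X^i$ is the nonempty polytope of road flows obtained by splitting $\eta^i$ among the origin–destination paths in $\mathcal E^i$. (The model of [1] also allows flow around cycles, which no best response uses.) Let $\mathcal X:=\prod_i\mathcal X^i$ and $z_e:=\mathbf 1^\top x_e$.

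The travel time on road $e$ is $\ell_e(y^ez_e)$, where $y^e>0$ is the inverse of its capacity. Thus *widening* road $e$ means decreasing $y^e$. Agent $i$ minimizes
$$J^i(x,y):=\sum_e x^i_e\,\ell_e(y^ez_e).$$

**Assumption 1 (Travel times).** For some $d\ge1$, each $\ell_e$ belongs to the class $\mathcal C_d$ of nondecreasing $C^2$ functions $\ell:[0,\infty)\to(0,\infty)$ with
$$0\le z\ell''(z)\le(d-1)\ell'(z)\quad\text{for all }z\ge0.$$

The class contains the positive polynomials of degree at most $d$ with nonnegative coefficients. For $\ell\in\mathcal C_d$, the function $\ell'$ is nondecreasing and $\ell'(z)/z^{d-1}$ is nonincreasing. So either $\ell$ is constant, or $\ell'>0$ on $(0,\infty)$. In the second case we call the road *congestible*. Since $\mathcal C_d$ is invariant under rescaling of the argument, any reference parameter can be normalized to $y=\mathbf 1$.

At a Nash equilibrium $x^\star(y)$ with total flows $z_e$, set
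$$s(y):=\sum_e z_e\ell_e(y^ez_e),\qquad D_e(y):=y^ez_e^2\ell_e'(y^ez_e),\qquad D(y):=\sum_eD_e(y).$$
Here $s$ is the total travel time. We call $D_e$ the *direct benefit* of widening $e$. It is the value that $y^e\,\partial s/\partial y^e$ would take if nobody rerouted.

**Definition 1.** Road $e$ is *worth widening* if $\partial s/\partial y^e>0$. It is a *Braess road* if $\partial s/\partial y^e<0$.

### B. The operator of the game

Each $J^i$ is convex in $x^i$ and $\mathcal X$ is compact. Hence equilibria exist, and they are the solutions of the variational inequality $F(x^\star,y)^\top(x-x^\star)\ge0$ for all $x\in\mathcal X$ [13], where
$$F_e(x,y)=\ell_e(y^ez_e)\mathbf 1+\ell_e'(y^ez_e)\,y^ex_e .$$
The game is *strongly monotone on $\mathcal X$* if, for some $\alpha>0$,
$$(F(x,y)-F(x',y))^\top(x-x')\ge\alpha\|x-x'\|^2\quad\text{for all }x,x'\in\mathcal X .$$
Equivalently, the Jacobian is uniformly positive definite on the linear space parallel to $\mathcal X$. This property persists for nearby $y$. It makes the equilibrium unique and locally Lipschitz in $y$ [13].

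At $y=\mathbf 1$ the Jacobian $G:=\nabla_xF$ is block diagonal over the roads, with
$$G_e=\ell_e'(z_e)\big[I+\mathbf 1\mathbf 1^\top+k_e\sigma_e\mathbf 1^\top\big],\qquad k_e:=\frac{z_e\ell_e''(z_e)}{\ell_e'(z_e)},\qquad\sigma_e:=\frac{x_e}{z_e}.$$
We call $k_e\in[0,d-1]$ the *curvature* of the road. If $z_e\ell_e'(z_e)=0$, we take $k_e=0$ and any probability vector $\sigma_e$. Since $F_e$ depends only on $y^ex_e$,
$$\frac{\partial F_e}{\partial y^e}=G_ex_e=\ell_e'z_e\big[\mathbf 1+(1+k_e)\sigma_e\big].\tag{1}$$

For $q\in\mathbb R^N$ with $Q:=\mathbf 1^\top q$ we have $q^\top G_eq=\ell_e'\,\Psi_{k_e,\sigma_e}(q)$, where
$$\Psi_{k,\sigma}(q):=\|q\|^2+Q^2+kQ\,\sigma^\top q .$$
Write $\Psi_{k,j}$ when $\sigma$ is the $j$th unit vector, so that $\Psi_{k,\sigma}=\sum_j\sigma_j\Psi_{k,j}$. Let $k_N:=d_N-1$.

**Lemma 1.** For all $q\in\mathbb R^N$,
$$\Psi_{k,j}(q)\ \ge\ \frac{k+2}4(Q+q_j)^2+\frac{k_N-k}4(Q-q_j)^2,\tag{2}$$
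with equality if and only if the $q_i$, $i\ne j$, are equal. In particular, $\Psi_{k,\sigma}\ge0$ for $0\le k\le k_N$. The kernel of $\Psi_{k_N,j}$ is spanned by the vector $\nu^j$ with entry $1$ at $j$ and $-2/(N-1)$ elsewhere.

*Proof.* The Cauchy–Schwarz inequality gives $\sum_{i\ne j}q_i^2\ge(Q-q_j)^2/(N-1)$. Add to this the identity
$$q_j^2+Q^2+kQq_j=\tfrac{2+k}4(Q+q_j)^2+\tfrac{2-k}4(Q-q_j)^2.\qquad\blacksquare$$

### C. Sensitivity of the total travel time

**Assumption 2 (Regularity).** At $y=\mathbf 1$ the game is strongly monotone on $\mathcal X$. For $y$ near $\mathbf 1$, the equilibrium stays in the relative interior of one face of $\mathcal X$. We denote by $V$ the linear space parallel to that face.

The second requirement follows from the constraint qualification of [1]. It is automatic if $x^\star(\mathbf 1)$ lies in the relative interior of $\mathcal X$.

Let $g^i_e:=\ell_e'(z_e)(z_e-x^i_e)$ be the marginal delay that agent $i$ imposes on the others on road $e$. The next lemma is the adjoint form of the sensitivity formula in [1].

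**Lemma 2.** Under Assumptions 1 and 2, $s$ is $C^1$ near $\mathbf 1$. At $x^\star(\mathbf 1)$ there is a unique $q\in V$ with $G^\top q-g\perp V$, and
$$\frac{\partial s}{\partial y^e}(\mathbf 1)=\ell_e'z_e\big[z_e-\mathbf 1^\top q_e-(1+k_e)\sigma_e^\top q_e\big].\tag{3}$$

*Proof.* The equilibrium solves $F(x,y)\perp V$ on the affine hull of the face. Since $G$ is positive definite on $V$, the vector $q$ exists and is unique, and the implicit function theorem applies. The derivative $\dot x:=\partial x^\star/\partial y^e$ lies in $V$ and satisfies $G\dot x+\partial F/\partial y^e\perp V$.

The gradient of the total travel time in $x$ is $F+g$, and $F^\top\dot x=0$. Therefore
$$\frac{\partial s}{\partial y^e}=D_e+g^\top\dot x=D_e+q^\top G\dot x=D_e-q_e^\top\frac{\partial F_e}{\partial y^e}.$$
Now use (1). $\blacksquare$

The paper [1] also uses strong monotonicity in the form of positive definiteness of the full Jacobian. A flow polytope has empty interior, so this is stronger than strong monotonicity on $\mathcal X$. Under the stronger condition our question has a positive answer for every degree.

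**Proposition 1.** Let Assumptions 1 and 2 hold, with $D(\mathbf 1)>0$. If $G+G^\top$ is positive semidefinite on the whole space at $x^\star(\mathbf 1)$, then some road is worth widening.

*Proof.* Take $q$ from Lemma 2, and put $Q_e=\mathbf 1^\top q_e$ and $\tau_e=\sigma_e^\top q_e$. Unused roads have $q_e=0$, so
$$0=q^\top(G^\top q-g)=\sum_{e:\,D_e>0}\ell_e'\big[\Psi_{k_e,\sigma_e}(q_e)-z_e(Q_e-\tau_e)\big].$$
Suppose that no road is worth widening. By (3), each road in the sum has $Q_e+(1+k_e)\tau_e\ge z_e>0$, and in particular $q_e\ne0$.

If $Q_e<\tau_e$, the bracket is positive because $\Psi_{k_e,\sigma_e}\ge0$. Otherwise the bracket is at least
$$\Psi_{k_e,\sigma_e}(q_e)-(Q_e+(1+k_e)\tau_e)(Q_e-\tau_e)=\|q_e\|^2+(1+k_e)\tau_e^2>0 .$$
So the sum is positive, a contradiction. $\blacksquare$

## III. Sufficient condition for a road to be worth widening

We now give a condition on the primitives alone. Assumption 2 is not needed in this section. The key step is an inequality for a single road.

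**Lemma 3.** Let $0\le k\le k_N$, let $\sigma\in\mathbb R^N$ be a probability vector, and let $z\ge0$. For every $u\in\mathbb R^N$, with $U=\mathbf 1^\top u$,
$$z^2+z(U-\sigma^\top u)+\frac{N-1}{N+1}\Big[\Psi_{k,\sigma}(u)+z\big(U+(1+k)\sigma^\top u\big)\Big]\ \ge\ \frac{z^2}{N+1}.\tag{4}$$

*Proof.* The left side is affine in $\sigma$, so we may take $\sigma$ to be the $j$th unit vector. Let $\tilde u:=u+z(\mathbf 1-\sigma)/(N-1)$. Then $\tilde u_j=u_j$ and $\mathbf 1^\top\tilde u=U+z$. Expanding gives
$$\Psi_{k,j}(\tilde u)=\Psi_{k,j}(u)+z\big(U+(1+k)u_j\big)+\frac{N+1}{N-1}\,z(U-u_j)+\frac{N}{N-1}\,z^2 .$$
Hence the left side of (4) equals
$$\frac{z^2}{N+1}+\frac{N-1}{N+1}\Psi_{k,j}(\tilde u),$$
and Lemma 1 applies. $\blacksquare$

**Theorem 1 (Uniform widening).** Let Assumption 1 hold with $d\le d_N$. Then $s(y)$ and $D_e(y)$ do not depend on the choice of equilibrium. For every $y$ and every $t_0\in(0,1)$,
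$$s(y)-s(t_0y)\ \ge\ \frac1{N+1}\int_{t_0}^1D(ty)\,\frac{dt}t\ \ge\ 0.\tag{5}$$
If $s$ is differentiable at $y$ and some congestible road is used, then there is a road $e$ with
$$y^e\frac{\partial s}{\partial y^e}(y)\ \ge\ \frac{D_e(y)}{N+1}\ >\ 0.\tag{6}$$

*Proof. Step 1: $s$ and $D_e$ are well defined.* Normalize $y=\mathbf 1$. Let $x,x'$ be equilibria and $q=x-x'$. The two variational inequalities give $\sum_e\int q_e^\top G_eq_e\le0$, where the integral is along the segment from $x'$ to $x$. Each integrand is nonnegative by Lemma 1.

Suppose that $e$ is congestible and $q_e\ne0$. Choose $j$ with $q^j_e\ne0$ and $q^j_e\,\mathbf 1^\top q_e\ge0$. Inside the segment we have $\ell_e'>0$ and $\sigma^j_e>0$, and
$$\Psi_{k_e,\sigma_e}(q_e)\ge\sigma^j_e\Psi_{k_e,j}(q_e)\ge\sigma^j_e\|q_e\|^2>0 .$$
This is a contradiction. So $x$ and $x'$ agree on congestible roads and give the same $D_e$. Each agent then faces the same minimization problem at both equilibria, and so has the same cost.

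*Step 2: regularization.* Add $\epsilon z$ to every $\ell_e$, with $\epsilon>0$. The functions stay in $\mathcal C_d$, and by Lemma 1 the game becomes strongly monotone. As $\epsilon\to0$, every limit point of its equilibria is an equilibrium of the original game. By Step 1, the regularized $s$ and $D$ converge pointwise, and they are uniformly bounded on $\{ty:t_0\le t\le1\}$. So it suffices to prove (5) for a strongly monotone game.

In that case $x(t):=x^\star(ty)$ is Lipschitz on $[t_0,1]$. It is then enough to show that
$$t\,\frac{d}{dt}s(ty)\ge \frac{D(ty)}{N+1}$$
wherever $x(t)$ is differentiable. After rescaling we may assume that this point is $t=1$, $y=\mathbf 1$.

*Step 3: two orthogonality relations.* Let $u:=\dot x(1)$ and $f(t):=F(x(t),t\mathbf 1)$. The point $x(t)$ minimizes the linear function $f(t)^\top x$ over the polytope $\mathcal X$. For $t$ near $1$, every vertex that is optimal for $f(t)$ is optimal for $f(1)$. Hence
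$$f(1)^\top(x(t)-x(1))=0.$$
Near $x(1)$ the polytope coincides with a cone with apex $x(1)$. So both points $x(t)\pm(x(t)-x(1))$ are feasible, and
$$f(t)^\top(x(t)-x(1))=0.$$
Divide the first relation by $t-1$, and the difference of the two by $(t-1)^2$. Letting $t\to1$ and using (1), we obtain
$$F^\top u=0,\qquad\sum_eu_e^\top G_e(u_e+x_e)=0.\tag{7}$$

*Step 4: the derivative.* Let $U_e=\mathbf 1^\top u_e$. By the first relation in (7),
$$\frac{d}{dt}s(t\mathbf 1)\Big|_{t=1}=\sum_e\big[\ell_eU_e+\ell_e'z_e(z_e+U_e)\big]=\sum_e\ell_e'\big[z_e^2+z_e(U_e-\sigma_e^\top u_e)\big].$$
Add $\frac{N-1}{N+1}$ times the second relation in (7). By (1), the term of road $e$ becomes $\ell_e'$ times the left side of (4). The derivative is therefore at least $\sum_e\ell_e'z_e^2/(N+1)$, which proves (5).

*Step 5: a single road.* By Step 1 and compactness, $D$ is continuous. Where $s$ is differentiable, (5) gives $\sum_ey^e\,\partial s/\partial y^e\ge\sum_eD_e/(N+1)$. A road with $D_e=0$ is constant or unused, so $y^e$ has no effect on $s$. The inequality thus holds with both sums restricted to roads with $D_e>0$, and (6) follows. $\blacksquare$

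**Remark 1.** The factor $1/(N+1)$ cannot be replaced by anything larger than $1/N$. Take $N$ agents of unit demand and two parallel roads with $\ell_1(z)=1+z$ and $\ell_2=2$. Near $y^1=1$ we get $z_1=N/((N+1)y^1)$ and $s=2N-N/((N+1)^2y^1)$. Hence $\partial s/\partial y^1=D/N$ at $y=\mathbf 1$.

## IV. Games in which no road is worth widening

### A. The setting

Both constructions use the same building block. Fix $d>3$ and positive integers $n,m$ with $mn$ even.

A *highway* consists of one road, the *trunk*, followed by $n$ parallel roads, the *lanes*. It is used by $n+1$ distinct agents, its *owner* and $n$ *guests*. The owner knows the whole highway. Guest $l$ knows the trunk and lane $l$. Each highway also has a separate road, its *ramp*, by which the owner reaches it.

**Definition 2 (Highway game).** A highway game has the following properties.

1. Each *active* agent has demand $m$, owns $m$ highways and is a guest on $mn$ highways. All owners and guests are active. Any other agent knows only one path.
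2. The network known to an active agent is a parallel composition of $m$ *branches* and $mn/2$ *detours*, possibly preceded by a fixed path. A branch is a ramp followed by the corresponding owned highway. A detour crosses, in series, two of the highways on which the agent is a guest.
3. Each ramp carries a background flow $Z>0$, and each lane a background flow $\zeta\ge0$. Background flow belongs to an agent who cannot avoid the road and who is not using it as owner or guest. Trunks carry none.
4. All trunks have the same travel time $\ell_T$ and all lanes the same travel time $\ell_L$, both congestible. All ramps have
$$\ell_R(z)=b_R+\frac{\beta z^d}{dZ^{d-1}},\qquad\beta>0.$$
5. Any remaining roads are *connectors* of constant travel time. Their total time is the same on all branches and the same on all detours.

Fix $\xi\in(0,1)$. In the *reference flow* $\bar x$, each active agent sends $1-\xi$ along each branch, split equally among the lanes, and $2\xi/n$ along each detour. Every known path is used, so $\bar x$ lies in the relative interior of $\mathcal X$.

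Let $V$ be the linear space parallel to $\mathcal X$. Let $q^0\in V$ add $1$ to each branch, split equally among the lanes, and remove $2/n$ from each detour.

On a given highway, a direction in $V$ is described by $w=(v,u)\in\mathbb R^{2n}$. Here $v_l$ and $u_l$ are the changes in the flows of the owner and of guest $l$ on lane $l$. Put $a:=\sum_lv_l$, so that the change on the trunk is $q_T=(a,u_1,\dots,u_n)$. The change on lane $l$ is $q_l=(v_l,u_l)$, with zero entries for all other agents. Define
$$\Phi(w):=2\beta a^2+q_T^\top G_Tq_T+\sum_{l=1}^nq_l^\top G_lq_l .\tag{8}$$
This form depends on the flow at which the Jacobians are evaluated. Let $\Phi^0$ be its value at $\bar x$ in the direction $q^0$, that is, for $v_l=1/n$ and $u_l=-2/n$. Finally, at $\bar x$ set
$$\theta_e:=\mathbf 1^\top q^0_e+(1+k_e)\sigma_e^\top q^0_e .$$
Its values $\theta_T$ on trunks and $\theta_L$ on lanes, and the number $\Phi^0$, do not depend on $Z$ or $m$.

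### B. Sensitivity of highway games

**Lemma 4.** Fix $d,n,\xi,\zeta,\beta,\ell_L$, and fix $\ell_T$ up to an additive constant $b_T$. Consider highway games with $Z\to\infty$, where $m$ may depend on $Z$. Suppose that

1. for some $\alpha>0$, $\Phi(w)\ge\alpha\|w\|^2$ on every highway at every feasible flow, and
2. $\theta_T>0$ and $\theta_L>0$.

Then $b_T,b_R>0$ can be chosen in each game so that $x^\star(\mathbf 1)=\bar x$ and Assumption 2 holds. Moreover,
$$\lim_{Z\to\infty}\frac1{D_e}\frac{\partial s}{\partial y^e}(\mathbf 1)=\begin{cases}1-\beta/\Phi^0&\text{on ramps,}\\-\infty&\text{on trunks and lanes.}\end{cases}\tag{9}$$

*Proof.* On a ramp only the owner's flow can change, and $\ell_R'\ge\beta$ at every feasible flow. If $\sigma$ is the owner's share of the ramp, its contribution to $q^\top Gq$ is
$$\ell_R'\,(2+(d-1)\sigma)\,a^2\ \ge\ 2\beta a^2.\tag{10}$$
So for $q\in V$, $q^\top Gq$ is at least the sum of $\Phi(w)$ over all highways. The vectors $w$ determine $q$ linearly, so hypothesis 1 gives strong monotonicity on $\mathcal X$.

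Let $r$ be a linear combination of $F$, $g$ and $G^\top q^0$, all evaluated at $\bar x$. Sum the entries $r^i_e$ of an active agent along one of its paths, omitting the fixed initial part. On trunks, lanes and ramps, $r^i_e$ depends only on the type of the road and the role of the agent. The sum therefore takes one value $r^+$ on all paths through branches and one value $r^-$ on all detours.

The space $V$ is spanned by differences of two paths of the same agent, and $r^\top q^0$ is a positive multiple of $r^+-r^-$. Thus
$$r\perp V\iff r^+=r^-\iff r^\top q^0=0.\tag{11}$$

For $r=F$, the difference $r^+-r^-$ equals $b_R-b_T$ plus a term independent of these two constants. Choose them positive so that it vanishes. Then $\bar x$ is the equilibrium, and Assumption 2 holds.

By (11), the vector $q$ of Lemma 2 is $cq^0$, where
$$c=\frac{g^\top q^0}{q^{0\top}Gq^0}.$$
Evaluate numerator and denominator per highway. As $Z\to\infty$, we have $\ell_R'\to\beta$, and the owner's share of the ramp tends to $0$. The ramp contributes $\ell_R'Z$ to the numerator, while the trunk and lanes contribute a constant. By (10), the denominator tends to $\Phi^0>0$. Hence $c/Z\to\beta/\Phi^0$.

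Formula (3) now reads
$$\frac1{D_e}\frac{\partial s}{\partial y^e}=1-\frac{c\,\theta_e}{z_e}.$$
On ramps, $\theta_e\to1$ and $z_e/Z\to1$. On trunks and lanes, $\theta_e$ and $z_e$ are fixed and positive. This gives (9). $\blacksquare$

The lemma has a simple interpretation. Widening a trunk or a lane favors branches over detours. This draws flow onto the ramps, where it delays the large background flow.

Widening a ramp draws flow onto it too. When the curvature of the trunks exceeds $2+4/n$, this shift reinforces itself, because the departure of guests lowers the marginal cost of a branch faster than that of a detour. If $\Phi^0<\beta$, the widened ramps end up slower than before. It remains to obtain $\Phi^0<\beta$ while keeping $\Phi$ positive definite at all feasible flows.

### C. Sharpness of the threshold

**Theorem 2.** Let $N\ge2$, $d>d_N$ and $K>0$. There is a game with $N$ agents, with a common origin, destination and demand, that satisfies Assumptions 1 and 2, has congestible roads, and has
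$$\frac{\partial s}{\partial y^e}(\mathbf 1)\le-K\,D_e(\mathbf 1)<0\qquad\text{for every congestible road }e.$$

*Proof. Step 1: the network.* Let $n=N-1$ and let $m$ be even. Give each agent $m$ highways, with all other agents as guests. Group the highways of each owner into pairs, each pair forming one detour for each guest.

Draw all highways and ramps as disjoint graphs, and add an origin, a hub and a destination. Give each agent its own connectors, of travel time $1$ and unknown to the others, as follows.

- From the origin, agent $i$ is led through all the ramps of agent $i-1$ (mod $N$) in series, and then to the hub.
- From the hub to the destination it has its $m$ branches and $mn/2$ detours, each with three connectors.

An agent meets each ramp and each highway at most once, so no other paths arise. This is a highway game with $Z=m$ and $\zeta=0$.

*Step 2: a positive definite form.* On a trunk, index the owner by $0$ and the guests by $1,\dots,n$. Put
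$$W(w):=a^2+\sum_l\big[v_l^2+u_l^2+(v_l+u_l)^2\big].$$
Each bracket equals $\frac32u_l^2+2(v_l+u_l/2)^2$, so
$$W(w)\ \ge\ a^2+\frac32\sum_lu_l^2+\frac2n\Big(a+\frac12\sum_lu_l\Big)^2 .$$
If $q_T=\nu^0$, the right side is $1+6/n$, and equality holds in the direction $q^0$. If $q_T=\nu^j$ with $j\ge1$, the right side is
$$\frac4{n^2}+\frac32\Big(1+\frac{4(n-1)}{n^2}\Big)+\frac{(1+2/n)^2}{2n}\ \ge\ \frac32+\frac6n .$$

Set $\omega:=1/(2K+4)$ and $\gamma:=1/(1+6/n-\omega)$. Then $\gamma W(w)>1$ whenever $q_T=\nu^j$ for some $j\in\{0,\dots,n\}$. Write $Q$ for the sum of the entries of $q_T$ and $q_j$ for its $j$th entry. For $\epsilon>0$,
$$\Psi_{k_N+\epsilon,j}(q_T)+\epsilon\gamma W(w)=\Psi_{k_N,j}(q_T)+\epsilon\big[Qq_j+\gamma W(w)\big].\tag{12}$$

The first form on the right is positive semidefinite in $w$. It vanishes exactly when $q_T$ is a multiple of $\nu^j$. On this kernel the bracket is positive definite, because $Qq_j=-1$ at $\nu^j$ and $W$ is positive definite. By compactness of the unit sphere (Finsler's lemma), (12) is positive definite for all small $\epsilon>0$.

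Fix one such $\epsilon<d-d_N$ that works for all $j$. The form $\Psi_{k,\sigma}$ is affine in $k\sigma$ and is nonnegative for $k=0$. Hence
$$\Psi_{k,\sigma}(q_T)+\epsilon\gamma W(w)\tag{13}$$
is positive definite, uniformly over $k\in[0,k_N+\epsilon]$ and probability vectors $\sigma$.

*Step 3: the travel times.* Given $z_0,\kappa_0,\delta>0$, there is a smooth travel time with slope in $[1,1+\delta]$ and curvature in $[0,\kappa_0]$, whose curvature at $z_0$ equals $\kappa_0$. Indeed, take
$$\ell'(z)=\exp\int_0^z\frac{\kappa(r)}r\,dr,$$
where $\kappa$ is a sufficiently narrow bump of height $\kappa_0$ at $z_0$.

Let $\ell_T$ be such a function with $z_0=1+\xi$ and $\kappa_0=k_N+\epsilon$. Let $\ell_L$ be $\epsilon\gamma$ times such a function with $z_0=(1+\xi)/n$ and $\kappa_0=\delta\le1$. These values of $z_0$ are the loads at $\bar x$. Set $\beta:=\epsilon\gamma/2$. All travel times lie in $\mathcal C_d$.

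At any feasible flow, $\Phi(w)$ differs from a form (13) by $O(\delta)\|w\|^2$, uniformly in $\xi$ and $m$. So hypothesis 1 of Lemma 4 holds for small $\delta$. As $(\delta,\xi)\to0$,
$$\Phi^0\to-\epsilon+\epsilon\gamma(1+6/n)=\epsilon\gamma\omega=\frac{\beta}{K+2}.$$
For fixed $\delta$ and $\xi\to0$, we have $\theta_T\to k_N+\epsilon>0$ and $\theta_L\to\delta/n>0$.

Choose $\delta$ small and then $\xi$ small, so that both hypotheses of Lemma 4 hold and $\beta/\Phi^0>K+1$. By (9), any sufficiently large even $m$ gives the claim. $\blacksquare$

**Remark 2.** This game is invariant under a cyclic shift of the agents, and its equilibrium is unique. A small uniform widening therefore makes every agent strictly worse off.

### D. BPR travel times

**Theorem 3.** For every $d\in(3,4]$ there is a game satisfying Assumption 2 in which every road has travel time $\ell_e(z)=b_e+a_ez^d$ with $a_e,b_e>0$, and every road is a Braess road at $y=\mathbf 1$. Consequently, any sufficiently small widening of any nonempty set of roads strictly increases the total travel time.

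*Proof. Step 1: the network.* Let $k:=d-1\in(2,3]$. Take a prime $p$ such that $n:=2(p-3)>1640/(k-2)$, and let $m=1$. The junctions are the residues modulo $p$. For each ordered pair $(A,B)$ of distinct junctions, build a highway from $A$ to $B$ and create one active agent who owns it.

This agent travels from $O:=2A-B$ to $B$, and its ramp is a new road from $O$ to $A$. The junctions $O,A,B$ are distinct. For each $C\notin\{O,A,B\}$, the agent has a detour through the highways $(O,C)$ and $(C,B)$. Its branch and its $p-3=n/2$ detours are internally disjoint.

The invertible affine maps modulo $p$ preserve the owner and guest relations and act transitively on the highways. So all highways have the same number of guests, which must be $n$. Assign each guest its own lane.

For each ramp and each lane, add one agent who knows only that road. Its demand is $Z$ on a ramp and $\zeta=1/n$ on a lane. This is a highway game without connectors. Choose
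$$\ell_T(z)=b_T+\frac{z^d}d,\qquad\ell_L(z)=1+\frac{4n^kz^d}{d},\qquad\beta=\frac9{10}(k-2).$$

*Step 2: positivity of $\Phi$.* On a trunk each agent has flow at most $1$, so $\|x_T\|^2\le\min\{z,z^2\}$. Let $Q=\mathbf 1^\top q_T$. Completing the square in $Q$ gives
$$\begin{aligned}q_T^\top G_Tq_T&=z^k(\|q_T\|^2+Q^2)+kz^{k-1}Q\,x_T^\top q_T\\&\ge z^k\|q_T\|^2-\tfrac{k^2}4z^{k-2}(x_T^\top q_T)^2\ \ge\ -h(z)\|q_T\|^2,\end{aligned}$$
where $h(z):=z^{k-2}\big[\tfrac{k^2}4\min\{z,z^2\}-z^2\big]$.

For $z\le1$ we have $h(z)\le k^2/4-1\le\frac54(k-2)$. For $z\ge1$ we have $k^2/4-z\le(k-2)(9/4-z)$ and $z^{k-1}\le z^2$. Therefore, for all $z\ge0$,
$$h(z)\le(k-2)\max_{r\ge0}r^2\big(\tfrac94-r\big)=\tfrac{27}{16}(k-2).$$

On a lane, $\ell_L'\ge4$ because $z\ge1/n$. Moreover, for all $k\in[0,3]$ and all $\sigma$,
$$\Psi_{k,\sigma}(q_l)\ge\tfrac12(v_l^2+u_l^2).\tag{14}$$
Since the left side is affine in $k\sigma$, it is enough by symmetry to check the two forms $2v^2+2uv+2u^2$ and $5v^2+5uv+2u^2$. Both are at least $\frac12(v^2+u^2)$.

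Now $2\beta>\frac{27}{16}(k-2)$ and $k-2\le1$. So (8) gives $\Phi(w)\ge\frac5{16}\|w\|^2$ at every feasible flow.

*Step 3: the reference flow.* First evaluate at $\xi=0$. The trunk has slope $1$ and carries only the owner's flow. It contributes $2-k+4/n$ to $\Phi^0$, and $\theta_T=k$.

A lane has load $2/n$ and slope $4\cdot2^k\le32$. The owner's share is $1/2$ and the guest's share is $0$. The lane contributes at most $32(6-k/2)/n^2\le160/n^2$ to $\Phi^0$, and $\theta_L=(k-1)/(2n)$. Hence
$$\Phi^0-\beta\ \le\ -\frac{k-2}{10}+\frac{164}n\ <\ 0 .$$

The inequalities $\Phi^0<\beta$, $\theta_T>0$ and $\theta_L>0$ persist for small $\xi>0$. By Lemma 4, every road is a Braess road once $Z$ is large. Since $s$ is $C^1$, all its partial derivatives are negative on a box around $\mathbf 1$, which gives the last claim. $\blacksquare$

## V. Conclusion

For convex travel times with $z\ell''\le(d-1)\ell'$, the value of added capacity under $N$ atomic agents changes abruptly at $d=(3N+1)/(N-1)$. Up to this degree, a uniform widening keeps at least the fraction $1/(N+1)$ of its direct benefit. Beyond it, even the best congestible road can do arbitrarily more marginal harm than its direct benefit, although the game is strongly monotone on the feasible set.

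Our examples with exactly $N$ agents use non-polynomial travel times and constant connectors. Our BPR example uses very many agents, and we have not tried to minimize their number. Theorem 1 shows that a quartic example needs at least six agents. Whether six suffice for a strongly monotone quartic example is left open.

## References

[1] F. Parise and A. Ozdaglar, "Sensitivity analysis for network aggregative games," arXiv:1706.08693, 2017.

[2] D. Braess, "Über ein Paradoxon aus der Verkehrsplanung," *Unternehmensforschung*, vol. 12, 1968.

[3] M. A. Hall, "Properties of the equilibrium state in transportation networks," *Transportation Science*, vol. 12, 1978.

[4] S. Dafermos and A. Nagurney, "Sensitivity analysis for the asymmetric network equilibrium problem," *Mathematical Programming*, vol. 28, 1984.

[5] Y. A. Korilis, A. A. Lazar and A. Orda, "Capacity allocation under noncooperative routing," *IEEE Trans. on Automatic Control*, vol. 42, 1997.

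[6] Y. A. Korilis, A. A. Lazar and A. Orda, "Avoiding the Braess paradox in non-cooperative networks," *Journal of Applied Probability*, vol. 36, 1999.

[7] E. Altman, R. El Azouzi and O. Pourtallier, "Avoiding paradoxes in multi-agent competitive routing," *Computer Networks*, vol. 43, 2003.

[8] E. Altman, T. Başar, T. Jiménez and N. Shimkin, "Competitive routing in networks with polynomial costs," *IEEE Trans. on Automatic Control*, vol. 47, 2002.

[9] T. Roughgarden and F. Schoppmann, "Local smoothness and the price of anarchy in splittable congestion games," *Journal of Economic Theory*, vol. 156, 2015.

[10] D. Acemoglu, A. Makhdoumi, A. Malekian and A. Ozdaglar, "Informational Braess' paradox: The effect of information on traffic congestion," arXiv:1601.02039, 2016.

[11] R. Cominetti, V. Dose and M. Scarsini, "Monotonicity of equilibria in nonatomic congestion games," arXiv:2308.00434, 2023.

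[12] M. Klimm and P. Warode, "Complexity and parametric computation of equilibria in atomic splittable congestion games via weighted block Laplacians," arXiv:1811.08354, 2018.

[13] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.
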